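# The Minimax Value of Partially Observed Data for Imputation in Neural Net Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measure consistency regularization (MCR) fills in missing features so that imputed records resemble complete ones in distribution. Existing theory compares upper bounds obtained from $n$ complete records with and without $m$ partially observed ones. It leaves open whether the latter reduce the attainable risk. We study this question for an arbitrary bounded class of discriminators.

Our main tool is a generalization theorem with no capacity condition on the imputer. Bagging turns any algorithm that fills in a finite batch into an imputation rule whose population error exceeds its in-sample error by at most a Rademacher complexity of the discriminators. It follows that imputation is no harder than estimating the complete-data law, under any missingness mechanism. When the data law is unrestricted, we determine the minimax risk up to universal constants and find that it does not depend on $m$. In well-specified models, MCR competes with every method that knows the covariate distribution, up to a discriminator complexity at sample size $n+m$. This remainder cannot be improved in general. With no assumption on the covariate distribution, partially observed data can change the minimax rate from $n^{-\alpha}$, for any $\alpha\in(0,1/2]$, to $O(\log n/n)$.

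**Index Terms.** Imputation, minimax risk, neural net distance, bagging, outcome indistinguishability.

## I. Introduction

In many data sets one group of features is cheap to record and another is not. The analyst then holds complete records $\mathbf D_l=\{(x_i,z_i)\}_{i=1}^n$ and partial records $\mathbf D_u=\{x_i\}_{i=n+1}^{n+m}$, and wants a rule for filling in $z$. A successful family of methods chooses the missing values so that a discriminator cannot tell imputed records from complete ones [2], [3].

Wang and Shahrampour [1] named this principle measure consistency regularization and analyzed it in neural net distance [4]. For discriminators $\mathcal G$ and predictors $\mathcal F$, their bounds involve the Rademacher complexities of $\mathcal G$ and of the composed class $\mathcal H=\{x\mapsto g(x,f(x))\}$. Under compatibility conditions, MCR allows the complexity of $\mathcal H$ to be evaluated on $n+m$ points instead of $n$.

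Two issues remain. First, a smaller upper bound does not show that the partial records were needed. Second, the complexity of $\mathcal H$ does not decay when $\mathcal F$ can interpolate arbitrary data, which is the usual regime for neural imputers. We address both issues through the following contributions.

- **Every batch imputer generalizes after bagging** (Theorem 1). The cost depends only on the discriminators. As a result, imputation and distribution estimation are equivalent problems for arbitrary missingness patterns and mechanisms (Corollary 2).
- **Without a model, partial records improve the risk by at most a constant factor** (Theorem 3). For every $\mathcal G$ and every $0\le m\le\infty$, the minimax risk lies between $\mathfrak D_n/8$ and $24\mathfrak D_n$, where $\mathfrak D_n$ is an explicit complexity of $\mathcal G$.
- **With a model, partial records pay for the discriminators** (Theorem 4). The minimax risk is bounded by the risk with a known covariate law plus a complexity of $\mathcal G$ on $n+m$ points.
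- **This benefit is real and can be arbitrarily large** (Theorem 5). We construct well-specified problems with minimax risk of order $(n+m)^{-\alpha}$, up to an additive $O(\log n/n)$.

### Preliminaries and Notations

Records are i.i.d. from a law $\pi=P\otimes K^*$ on $\mathcal X\times\mathcal Z$, where $P$ is the law of $x$ and $K^*$ is the conditional law of $z$. For a signed measure $\mu$, or any bounded functional on $\mathcal G$, put
$$\|\mu\|:=\sup_{g\in\mathcal G}|\mu g|.$$
The neural net distance, or more generally the integral probability metric of $\mathcal G$, is $\|\mu-\nu\|$. The symbols $\sigma_i$ denote independent uniform signs.

| Symbol | Meaning |
|---|---|
| $\pi_k,\ P_k$ | Empirical law of $k$ records, and its $x$-marginal |
| $R(K)$ | Population risk of the imputer $K$ |
| $V_{n,m},\ V_{n,\infty}$ | Minimax risk with $m$ partial records, and with $P$ known |
| $e_b(\mathcal A)$ | In-sample error of $\mathcal A$ on batches of size $b$ |
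| $\mathfrak C_k,\ \mathfrak D_k,\ \mathfrak R_k$ | Complexities of $\mathcal G$ (Definition 1) |

## II. Bagged Measure Consistency Regularization

### A. Imputation Risk

An *imputer* is a Markov kernel $K$ from $\mathcal X$ to $\mathcal Z$. Its risk is
$$R(K):=\|P\otimes K-\pi\|.$$
For a deterministic function $f$, this is the risk used in [1]. An upper bound on $R$ also bounds the estimation error $R-\inf_{\mathcal F}R$ considered there.

For a set $\mathcal M$ of laws, define
$$V_{n,m}(\mathcal M):=\inf_{\widehat K}\ \sup_{\pi\in\mathcal M}\ \mathbb E\,R(\widehat K),$$
where $\widehat K$ is computed from $\mathbf D_l$ and $\mathbf D_u$. Define $V_{n,\infty}(\mathcal M)$ in the same way for procedures that receive $P$ itself in place of $\mathbf D_u$. Procedures may be randomized and are measurable in all their inputs. A procedure that knows $P$ can simulate $\mathbf D_u$, so
$$V_{n,\infty}\le V_{n,m}\le V_{n,0}.$$

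### B. MCR as a Batch Imputer

A *batch imputer* $\mathcal A$ receives side information $W$ and a list $x_1,\dots,x_b$. It returns distributions $q_1,\dots,q_b$ on $\mathcal Z$, which may be point masses. Its *in-sample error* is
$$e_b(\mathcal A):=\mathbb E\Big\|\frac1b\sum_{i=1}^b\big(\delta_{x_i}\otimes q_i-\delta_{(x_i,z_i)}\big)\Big\|.\tag{1}$$
Here the records are i.i.d. from $\pi$ and independent of $W$, and the $z_i$ are hidden from $\mathcal A$.

When the predictor can interpolate, the supervised loss does not constrain its values at new covariates. MCR then reduces to the batch problem
$$\underset{\hat z_1,\dots,\hat z_b}{\text{minimize}}\quad\Big\|\frac1b\sum_{i=1}^b\delta_{(x_i,\hat z_i)}-\tilde\pi\Big\|,\tag{2}$$
where $\tilde\pi$ is the empirical law of $\mathbf D_l$. We allow the *reference* $\tilde\pi$ to be any bounded functional computed from $W$ and the batch covariates.

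Suppose that (2) is solved to accuracy $\epsilon>0$, and let $\pi_b$ be the true empirical law of the batch. The hidden values are feasible in (2), so the triangle inequality gives
$$\Big\|\frac1b\sum_{i=1}^b\delta_{(x_i,\hat z_i)}-\pi_b\Big\|\le2\|\tilde\pi-\pi_b\|+\epsilon.\tag{3}$$

### C. From a Batch to the Population

Inequality (3) says nothing about a new covariate. The usual remedy fits one function to the batch, which brings in the complexity of $\mathcal H$. We instead place each query inside a random batch.

> **Algorithm 1: Bagged imputation**
>
> **Require:** a batch imputer $\mathcal A$, side information $W$, a pool $x_1,\dots,x_{2b-1}$, and a query $x$.
>
> 1. Draw a uniformly random set $J\subset\{1,\dots,2b-1\}$ of size $b-1$.
> 2. Arrange the points $(x_j)_{j\in J}$ and $x$ in uniformly random order.
> 3. Run $\mathcal A$ on $W$ and this list.
> 4. Return a draw from the distribution assigned to the query.

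Given $W$ and the pool, the law of the output defines an imputer $\widehat K$. When $\mathcal A$ solves (2), we call it *bagged MCR*.

## III. Literature Review

**I) Distribution matching.** Adversarial and optimal transport imputation were developed in [2], [3]. The analysis in [1], like related work on generative adversarial networks [5], uses uniform convergence over the composed class $\mathcal H$. It does not give lower bounds on the risk of supervised methods.

**II) Outcome indistinguishability.** For binary $z$, a small value of $R$ is known as no-access outcome indistinguishability [6] or multiaccuracy [7]. Its sample complexity was characterized up to polynomial factors in the accuracy by Hu, Peale and Reingold [8], and for restricted predictor classes by Hu and Peale [9]. Online methods handle finite test classes and, up to logarithmic factors, give sharp rates for classes of bounded dimension [10], [11]. Theorem 3 loses only a universal constant, applies to each class individually, and has no dependence on the size of the outcome space.

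**III) The value of unlabeled data.** In distribution-free binary classification, unlabeled data do not improve the minimax rate. They can help for particular marginals or under assumptions linking marginals to labels [12]–[14]. Dughmi and Pour [15] run a known-marginal classifier on the empirical law of a pool that includes the test point, and Theorem 4 borrows this idea. Classification risk is linear in a randomized predictor, so exchangeability completes the argument there. Our risk is a supremum over discriminators, and Theorem 5 shows that this changes the answer.

**IV) Bagging and leave-one-out bounds.** Bagging is due to Breiman [16]. For a single loss, cross-validation bounds for averaged predictors appear in [17], [18], and leave-one-out guarantees are converted into population guarantees in [19]–[21]. Our proof uses the same averaging over splits. The additional observation is that the averaging is an identity between signed measures, so it controls all discriminators at once.

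## IV. Finite-Sample Minimax Analysis

**Assumption 1.** The spaces $\mathcal X,\mathcal Z$ are standard Borel, and $\mathcal G$ is a countable family of measurable functions with values in $[0,B]$. There is a countable set $\mathcal Z_0\subset\mathcal Z$ such that, for all $(x,z)$,
$$\inf_{z'\in\mathcal Z_0}\ \sup_{g\in\mathcal G}|g(x,z)-g(x,z')|=0.$$

We make this assumption throughout. Apart from boundedness, its only role is to ensure measurability. For example, (2) can be solved by taking the first $\epsilon$-minimizer in an enumeration of $\mathcal Z_0^b$.

The setting of [1], with uniformly Lipschitz discriminators on a bounded Euclidean domain, is covered. One shifts each $g$ by a constant and passes to a countable uniformly dense subclass, and neither step changes $R$.

**Definition 1.** For a list $\mathbf x=(x_1,\dots,x_k)$, let
$$\mathfrak D(\mathbf x):=\sup_{z_i,z_i'\in\mathcal Z}\ \frac1k\,\mathbb E_\sigma\Big\|\sum_{i=1}^k\sigma_i\big(\delta_{(x_i,z_i)}-\delta_{(x_i,z_i')}\big)\Big\|.$$
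Let $\mathfrak C(\mathbf x)$ be the same supremum under the constraint that $(z_i,z_i')=(z_j,z_j')$ whenever $x_i=x_j$. Write $\mathfrak D_k$ and $\mathfrak C_k$ for the suprema over lists of length $k$. Write $\mathfrak C_k(P)$ for the mean of $\mathfrak C(\mathbf x)$ under $P^k$. Finally, let
$$\mathfrak R_k:=\sup_{(x_i,z_i)_{i\le k}}\frac1k\,\mathbb E_\sigma\Big\|\sum_{i=1}^k\sigma_i\delta_{(x_i,z_i)}\Big\|.$$

These quantities satisfy $\mathfrak C_k(P)\le\mathfrak C_k\le\mathfrak D_k\le2\mathfrak R_k$. None involves a predictor class. The sequences $k\mathfrak C_k$ and $k\mathfrak D_k$ are subadditive by the triangle inequality. They are also nondecreasing, because adding an independent centered term cannot reduce an expected norm.

### A. Generalization of Arbitrary Batch Imputers

**Theorem 1.** *Let $\mathcal A$ be any batch imputer. Suppose that the pool consists of the covariates of i.i.d. records from $\pi$ that are independent of $W$. Then Algorithm 1 satisfies*
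$$\mathbb E\,R(\widehat K)\le e_b(\mathcal A)+2\,\mathfrak C_b(P).\tag{4}$$

No stability, continuity or capacity condition is placed on $\mathcal A$. It may be chained equations, a random forest, optimal transport, or an interpolating network.

For comparison, suppose that $\mathcal F$ can fit arbitrary values at the sample points. Choosing $f(x_i)$ according to the sign $\sigma_i$ shows that the empirical Rademacher complexity of $\mathcal H$ satisfies
$$2\hat{\mathfrak R}_k(\mathcal H)\ge\sup_g\frac1k\sum_{i=1}^k\Big(\sup_zg(x_i,z)-\inf_zg(x_i,z)\Big).$$
The mean of the right side is at least the risk of the worst possible imputer. Bounds containing this term therefore give no information in the interpolating regime, while (4) is unaffected.

Theorem 1 also covers general missingness. Let $x$ consist of a record's missingness pattern and observed entries, let $z$ supply the remaining entries, and let each $g$ be a function of the filled-in record. Then $\pi g$ is a mean under the complete-data law, whatever the mechanism.

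**Corollary 2.** *For any missingness pattern and mechanism, the following hold.*

1. *Let $\tilde\pi$ be an estimator, independent of the pool, with $\mathbb E\|\tilde\pi-\pi\|\le\rho$. Bagged MCR with reference $\tilde\pi$ has expected risk at most $2\rho+8\mathfrak R_b+\epsilon$.*
2. *An imputer with expected risk $\rho$, applied to $b$ fresh incomplete records, yields an estimator of $\pi$ with expected error at most $\rho+2\mathfrak R_b$.*

*Proof.* Symmetrization gives $\mathbb E\|\pi_b-\pi\|\le2\mathfrak R_b$. By (3), $e_b\le2\rho+4\mathfrak R_b+\epsilon$, and (4) adds at most $4\mathfrak R_b$. For the second part, apply symmetrization to the law $P\otimes\widehat K$, conditionally on $\widehat K$. ∎

The estimator in part 1 need not be a probability measure. Weighted and doubly robust estimates of the means $\pi g$ can therefore be turned into a single imputation rule that is accurate for all of them.

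### B. Unrestricted Regime

**Theorem 3.** *Let $\mathcal M$ be the set of all laws on $\mathcal X\times\mathcal Z$. For every $\mathcal G$, $n\ge2$ and $m\ge0$,*
$$\frac18\,\mathfrak D_n\le V_{n,\infty}\le V_{n,m}\le V_{n,0}\le24\,\mathfrak D_n.\tag{5}$$
*Moreover, a version of bagged MCR that uses only $\mathbf D_l$ satisfies, for every $\pi$ and with probability at least $1-\delta$,*
$$R(\widehat K)\le24\,\mathfrak D_n+11B\sqrt{\frac{\ln(2/\delta)}n}+\epsilon.\tag{6}$$

Measure consistency is thus a minimax optimal principle for every discriminator class. The partial records are not the source of this optimality, since the covariates of the complete records can serve as the pool. Even exact knowledge of $P$ improves the minimax risk by at most a universal factor.

### C. Structured Regime

We now allow prior knowledge about $\pi$. Call a model $\mathcal M$ *closed under sampling* if the empirical law of any sample from any $\pi\in\mathcal M$ belongs to $\mathcal M$ almost surely. The main example is the well-specified deterministic model
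$$\mathcal M_{\mathcal F}:=\{\text{law of }(x,f(x)):\ f\in\mathcal F,\ x\sim P,\ P\text{ arbitrary}\}.$$

**Theorem 4.** *Let $n\ge3$, and put $\ell=\lfloor n/3\rfloor$, $b=\lfloor(n+m)/3\rfloor$ and $N=\ell+b$. Let $\mathcal B$ be any procedure that receives the covariate law and $\ell$ complete records. Write $r(\pi')$ for its expected risk when the true law is $\pi'$.*

1. *There is a version of bagged MCR, using $\mathbf D_l$ and $\mathbf D_u$, such that for every $\pi$,*
$$\mathbb E\,R(\widehat K)\le4\,\mathbb E\,r(\pi_N)+2\,\mathfrak C_b(P)+\epsilon.\tag{7}$$
2. *For every model that is closed under sampling,*
$$V_{n,\infty}\le V_{n,m}\le4\,V_{\lfloor n/3\rfloor,\infty}+10\,\mathfrak C_{n+m}.\tag{8}$$
3. *If a measurable function $v$ satisfies $r(P'\otimes K)\le v(P')$ for all $P'$ and $K$, then the imputer in part 1 satisfies $\mathbb E\,R(\widehat K)\le36\,\mathbb E\,v(P_N)+\epsilon$ for every $\pi$.*

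In the bounds of [1], partial records reduce the term involving the predictors. In (8) they reduce the term involving the discriminators, and the predictor class enters only through the known-marginal risk. Part 3 is a guarantee for each individual marginal and has no complexity remainder.

The next result shows that the remainder in (8) is necessary.

**Theorem 5.** *For every $\alpha\in[0,1/2]$ there are countable spaces $\mathcal X,\mathcal Z$, a class $\mathcal F$, and a class $\mathcal G$ with $B=1$ and $\mathfrak C_k\le k^{-\alpha}$ for all $k$, such that the model $\mathcal M_{\mathcal F}$ satisfies*
$$V_{n,\infty}\le\frac{3+\ln n}n\qquad(n\ge1),$$
*and, for all $n\ge3$ and all finite $m\ge0$,*
$$\frac14(n+m)^{-\alpha}\le V_{n,m}\le10(n+m)^{-\alpha}+\frac{20(3+\ln n)}n.\tag{9}$$

For $\alpha>0$, every supervised method has worst-case risk at least $n^{-\alpha}/4$. With $m\ge n^{1/\alpha}$ partial records, bagged MCR attains $O(\log n/n)$. Until that level is reached, a partial record is worth as much as a complete one, up to constants. For $\alpha=0$, knowledge of $P$ gives a fast rate although no finite sample suffices.

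The example also explains why Definition 1 takes a supremum over the missing values. On its hard instances, the empirical Rademacher complexity of $\mathcal G$ on $\mathbf D_l$ is at most $n^{-1/2}$, even when $\alpha=0$. That empirical quantity cannot replace $\mathfrak D_n$ in (6).

## V. Handling Randomization and Optimization

Algorithm 1 produces random imputations. This is unavoidable in general, because a function cannot reproduce a nondegenerate conditional law at an atom of $P$. Without atoms, randomization can be removed at no cost in rate.

**Theorem 6.** *Let $\widehat K$ be any imputer computed from data that include $k$ i.i.d. covariates. From the same data and finitely many stored uniform seeds, one can construct a function $\hat f:\mathcal X\to\mathcal Z$ such that, whenever $P$ is atomless,*
$$\mathbb E\,R(\hat f)\le\mathbb E\,R(\widehat K)+7\,\mathfrak C_k.$$

Taking $k=n+m$ shows that, for atomless marginals, the upper bounds in (5) and (8) are attained by deterministic imputation functions, with larger constants.

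**Remark 1.**

1. The optimization gap $\epsilon$ enters every bound additively. No compatibility assumption between the two samples is needed beyond their common law, because the hidden values are always feasible in (2).
2. For finite $\mathcal Z$, problem (2) becomes convex when the $\hat z_i$ are relaxed to distributions $q_i$, and (3) still holds. Running multiplicative weights at each batch point against a best-responding discriminator [25] reaches accuracy $\epsilon$ in $O(B^2\epsilon^{-2}\log|\mathcal Z|)$ discriminator optimizations.
3. Each query requires one batch solution. The average over all sets $J$ never has to be computed.

## VI. Examples

### A. Neural and Wasserstein Discriminators

Consider depth-$L$ ReLU discriminators on the unit ball whose weight matrices have Frobenius norms with product at most $M$. The bound of [26] gives $\mathfrak D_n=O(M\sqrt{L/n})$. By Theorem 3, this imputation rate is attainable for every joint law, without smoothness of $z$ in $x$ and without partial records.

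For the 1-Wasserstein distance on $[0,1]^{d_x}\times[0,1]^{d_z}$ with $d=d_x+d_z\ge3$, the entropy integral [27] gives $\mathfrak D_n\lesssim n^{-1/d}$. For the reverse inequality, choose the $2n$ points $(x_i,z_i),(x_i,z_i')$ on a grid of spacing $h\asymp n^{-1/d}$. Every assignment of values $\pm h/2$ to them extends to a 1-Lipschitz function. Hence the unrestricted minimax risk has order $n^{-1/d}$ for every $m$.

### B. Outcome Indistinguishability

If $B=1$ and $\mathcal G$ has pseudo-dimension $d\ge1$, then $\mathfrak R_n=O(\sqrt{d/n})$ [27]. By (6), error $\varepsilon$ is achieved with probability $1-\delta$ from
$$O\Big(\frac{d+\log(1/\delta)}{\varepsilon^2}\Big)$$
complete records, regardless of the size of $\mathcal Z$.

Multiaccuracy is the case $\mathcal Z=\{0,1\}$ and $g(x,z)=c(x)z$. Here $\mathfrak D_n$ equals the worst-case Rademacher complexity of the tests $c$. Theorem 3 therefore identifies that complexity as the minimax multiaccuracy error, up to universal constants, for every test class.

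## VII. Conclusion

Matching distributions on finite batches and then bagging is enough for population accuracy, with no restriction on the capacity of the imputer. Without a model, this procedure is minimax optimal and partial records affect only constants. In well-specified models, partial records can change the rate. The cost of not knowing the covariate law is then controlled by a discriminator complexity on $n+m$ points, and this control is sharp in the worst case.

The results have three limits. The imputers need not belong to a prescribed network class, so the upper bounds do not apply to a single network trained once with an MCR penalty. The example in Theorem 5 is artificial, and (8) need not be tight for each pair $(\mathcal F,\mathcal G)$. Finally, we report no experiments, and our constants are too coarse to explain gains of a few percent such as those observed in [1].

## Appendix: Omitted Proofs

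### Proof of Theorem 1

Let $J$ and $T$ range over the subsets of $\{1,\dots,2b-1\}$ of sizes $b-1$ and $b$, respectively. Write $\operatorname{avg}$ for a uniform average. Let $K_J(\cdot\mid x)$ be the output law of Algorithm 1 given $J$, so that $\widehat K=\operatorname{avg}_JK_J$. Define the signed measures
$$\psi_J(x):=\delta_x\otimes\big(K_J(\cdot\mid x)-K^*(\cdot\mid x)\big),\qquad P\psi_J:=\int\psi_J(x)\,P(dx).$$
The map $\psi_J$ depends on the data only through $(W,x_J)$.

The correspondence $(J,i)\mapsto(J\cup\{i\},i)$ is a bijection from pairs with $i\notin J$ to pairs $(T,i)$ with $i\in T$. Since $P\otimes\widehat K-\pi=\operatorname{avg}_JP\psi_J$, it follows that
$$P\otimes\widehat K-\pi=\operatorname*{avg}_J\Big[P\psi_J-\frac1b\sum_{i\notin J}\psi_J(x_i)\Big]+\operatorname*{avg}_T\Big[\frac1b\sum_{i\in T}\psi_{T\setminus\{i\}}(x_i)\Big].\tag{10}$$

*The second bracket.* Run $\mathcal A$ once on $x_T$ in uniformly random order, and let $q_i$ be the distribution assigned to item $i$. For every $i\in T$, this is the experiment that defines $K_{T\setminus\{i\}}(\cdot\mid x_i)$. Also, the hidden value $z_i$ has conditional law $K^*(\cdot\mid x_i)$ given $(W,x_T)$. The bracket therefore equals
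$$\mathbb E\Big[\frac1b\sum_{i\in T}\big(\delta_{x_i}\otimes q_i-\delta_{(x_i,z_i)}\big)\ \Big|\ W,x_T\Big].$$
Let $\mathcal E_T$ be the norm of the measure inside this expectation. Then $\mathbb E\,\mathcal E_T=e_b(\mathcal A)$. Writing $Y_J$ for the norm of the first bracket in (10), Jensen's inequality gives
$$R(\widehat K)\le\operatorname*{avg}_JY_J+\operatorname*{avg}_T\mathbb E[\mathcal E_T\mid W,x_T].\tag{11}$$

*The first bracket.* Condition on $(W,x_J)$. The map $\psi_J$ is then fixed, and the $b$ points outside $J$ are i.i.d. from $P$. Symmetrization yields
$$\mathbb E[Y_J\mid W,x_J]\le2\,\mathbb E\Big[\Big\|\frac1b\sum_{i\notin J}\sigma_i\psi_J(x_i)\Big\|\ \Big|\ W,x_J\Big].$$
For each distinct value $x$ among these points, draw $f(x)\sim K_J(\cdot\mid x)$ and $f'(x)\sim K^*(\cdot\mid x)$, independently of the signs. Then $\psi_J(x_i)$ is the mean of $\delta_{(x_i,f(x_i))}-\delta_{(x_i,f'(x_i))}$. By Jensen's inequality and Definition 1,
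$$\mathbb E[Y_J\mid W,x_J]\le2\,\mathfrak C_b(P).\tag{12}$$
Taking expectations in (11) proves (4). ∎

### Proof of Theorem 3

We begin with a lower bound that is also used for Theorem 4.

**Lemma 7.** *Let $\mathbf x$ be a list of length $N\ge\max\{\ell,2\}$, with empirical law $P_{\mathbf x}$. For any procedure that receives $P_{\mathbf x}$ and $\ell$ complete records, the supremum of its expected risk over laws with marginal $P_{\mathbf x}$ is at least $\mathfrak D(\mathbf x)/8$.*

*Proof.* Fix pairs $z_i^+,z_i^-$ and put $u_i=\delta_{(x_i,z_i^+)}-\delta_{(x_i,z_i^-)}$. For uniform signs, consider
$$\pi_\sigma:=\frac1N\sum_{i=1}^N\delta_{(x_i,z_i^{\sigma_i})}=\bar\pi+\frac1{2N}\sum_{i=1}^N\sigma_iu_i,$$
where $\bar\pi$ does not depend on $\sigma$. Every $\pi_\sigma$ has marginal $P_{\mathbf x}$.

Generate the sample from $\ell$ independent uniform indices, and let $U$ be the set of indices never drawn. The set $U$ is independent of $\sigma$. It contains each index with probability $p=(1-1/N)^\ell\ge1/4$.

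Condition on the drawn indices, their signs, and the procedure's randomness. The risk is then $\|\nu+S\|$, where $\nu$ is fixed and $S=\frac1{2N}\sum_{i\in U}\sigma_iu_i$ is symmetric. Since $\|\nu+S\|+\|\nu-S\|\ge2\|S\|$, the average risk is at least $\mathbb E\|S\|$. Jensen's inequality over $U$ gives
$$\mathbb E\|S\|\ge\frac p{2N}\,\mathbb E\Big\|\sum_{i=1}^N\sigma_iu_i\Big\|.$$
Take the supremum over the pairs. ∎

With $N=\ell=n$, Lemma 7 proves the lower bound in (5).

*Expected risk.* Let $b=\lfloor(n+1)/3\rfloor$, so that $b\ge n/4$ and $3b-1\le n$. Use $b$ complete records $(x_j',z_j')$ as $W$, and use the covariates of $2b-1$ others as the pool. Fix $z_0\in\mathcal Z$ and put $\phi(x,z)=\delta_{(x,z)}-\delta_{(x,z_0)}$. On a batch indexed by $T$, solve (2) with the reference
$$\tilde\pi=\frac1b\sum_{j=1}^b\phi(x_j',z_j')+\frac1b\sum_{i\in T}\delta_{(x_i,z_0)}.$$
This is a difference estimator, as in survey sampling [22]. By (3), $\mathcal E_T\le2\Delta_T+\epsilon$, where
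$$\Delta_T:=\Big\|\frac1b\sum_{j=1}^b\phi(x_j',z_j')-\frac1b\sum_{i\in T}\phi(x_i,z_i)\Big\|.$$
Pair the terms of the two sums. The paired differences are independent and symmetric, so multiplying them by random signs does not change their joint law. The triangle inequality then gives $\mathbb E\Delta_T\le2\mathfrak D_b$. By Theorem 1 and the monotonicity of $k\mathfrak D_k$,
$$\mathbb E\,R(\widehat K)\le6\mathfrak D_b+\epsilon\le24\mathfrak D_n+\epsilon.$$
Letting $\epsilon\downarrow0$ proves (5).

*High probability.* We use the following form of the bounded differences inequality [28]. If a function $Y$ of $k$ independent variables changes by at most $c$ when one variable changes, then
$$\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2kc^2/8}.$$
It applies with $c=2B/b$ to $Y_J$, conditionally on $(W,x_J)$ and with $k=b$. It also applies to $\Delta_T$ with $k=2b$. Using (12), for $\lambda>0$ we obtain
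$$\mathbb Ee^{\lambda Y_J}\le e^{2\lambda\mathfrak D_b+\lambda^2B^2/(2b)},\qquad\mathbb Ee^{\lambda\Delta_T}\le e^{2\lambda\mathfrak D_b+\lambda^2B^2/b}.$$
By convexity, the same bounds hold for $\operatorname{avg}_JY_J$ and $\operatorname{avg}_T\mathbb E[\Delta_T\mid W,x_T]$, respectively. Apply Chernoff's bound to each at level $\delta/2$ and substitute in (11). With probability at least $1-\delta$,
$$R(\widehat K)\le6\mathfrak D_b+(4+\sqrt2)B\sqrt{\ln(2/\delta)/b}+\epsilon.$$
Since $b\ge n/4$, this implies (6). ∎

### Proof of Theorem 4

Use $\ell$ complete records as $W$. At least $2b$ other covariates remain, and we take the pool from these.

Consider a batch of size $b$. Denote the records in $W$ by $w_1,\dots,w_\ell$, and the batch records, including their hidden values, by $w_{\ell+1},\dots,w_N$. Let $\pi_N$ be the empirical law of all $N$ records. Its marginal $P_N$ is observable.

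We first simulate a sample from $\pi_N$ using only $W$. Draw $I_1,\dots,I_\ell$ independently and uniformly from $\{1,\dots,N\}$. Let $\tau$ relabel their distinct values as $1,2,\dots$ in order of first appearance. All records $w_{\tau(I_j)}$ then belong to $W$. Given the indices, $\tau$ extends to a permutation of $\{1,\dots,N\}$. The records are exchangeable and $\pi_N$ is permutation invariant, so
$$\big(\pi_N,(w_{\tau(I_j)})_{j\le\ell}\big)\overset d=\big(\pi_N,(w_{I_j})_{j\le\ell}\big).$$
Run $\mathcal B$ on $P_N$ and the simulated sample, and call its output $\widetilde K$. The distributional identity gives
$$\mathbb E\|P_N\otimes\widetilde K-\pi_N\|=\mathbb E\,r(\pi_N).$$

Now solve (2) with the reference
$$\tilde\pi=\frac1b\Big(N\,P_N\otimes\widetilde K-\sum_{j=1}^\ell\delta_{w_j}\Big).$$
Its difference from the true batch law is $(N/b)(P_N\otimes\widetilde K-\pi_N)$, and $N/b\le2$. By (3), this batch imputer has $e_b\le4\,\mathbb E\,r(\pi_N)+\epsilon$. Theorem 1 gives (7).

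For part 2, choose $\mathcal B$ with worst-case risk over $\mathcal M$ at most $V_{\ell,\infty}+\epsilon$. Closure under sampling gives $r(\pi_N)\le V_{\ell,\infty}+\epsilon$ almost surely. Since $b\ge(n+m)/5$, we have $\mathfrak C_b\le5\mathfrak C_{n+m}$. Let $\epsilon\downarrow0$ in (7).

For part 3, Lemma 7 gives $\mathfrak D(x_1,\dots,x_N)\le8v(P_N)$. Taking $z_i=z_i'$ for $i>b$ in Definition 1 shows that
$$b\,\mathfrak C(x_1,\dots,x_b)\le N\,\mathfrak D(x_1,\dots,x_N).$$
Hence $\mathfrak C_b(P)\le16\,\mathbb E\,v(P_N)$. Substitute this and $r(\pi_N)\le v(P_N)$ into (7). ∎

### Proof of Theorem 5

The covariate will be a row of a hidden matrix, and the missing value will be the corresponding column. Each pair of records then shares an entry that no other record reveals, as in pairwise key distribution [23]. We also use labels that identify the target function, a device from multiclass learning [24].

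*Construction.* Let $\mathcal X$ consist of pairs $(s,r)$, where $r$ is a finite vector of positive integers and $s$ is one of its coordinate indices. Let $\mathcal Z$ be the disjoint union of the finite vectors and the square matrices of positive integers.

For a square matrix $Q$, let $\operatorname{Row}(Q)$ be the set of pairs $(s,Q_{s\cdot})$, and define
$$f_Q(x)=\begin{cases}Q_{\cdot s}&\text{if }x=(s,Q_{s\cdot})\in\operatorname{Row}(Q),\\ Q&\text{otherwise.}\end{cases}$$
Let $\mathcal F$ be the set of all $f_Q$.

For $x=(s,r)$ and $x'=(t,r')$, say that $(x,z)$ *agrees with* $x'$ if $z$ is a vector and the entries $z_t$ and $r'_s$ exist and are equal. Both entries equal $Q_{ts}$ in the following situation:
$$x,x'\in\operatorname{Row}(Q)\quad\Longrightarrow\quad(x,f_Q(x))\text{ agrees with }x'.\tag{13}$$
For every finite nonempty $A\subset\mathcal X$, define
$$g_A(x,z)=|A|^{-\alpha}\,\mathbf 1\{x\in A,\text{ and }(x,z)\text{ agrees with no }x'\in A\setminus\{x\}\}.$$
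Let $\mathcal G$ be the set of all $g_A$. Assumption 1 holds with $B=1$.

*Complexity.* For a list of length $k$, put $S_x=\sum_{i:x_i=x}\sigma_i$. Under the constraint defining $\mathfrak C$, the signed sum evaluated at $g_A$ has absolute value at most
$$|A|^{-\alpha}\sum_{x\in A}|S_x|\le|A|^{-\alpha}\sqrt{\min\{|A|,k\}}\ \|S\|_2\le k^{1/2-\alpha}\|S\|_2.$$
Since $\mathbb E\|S\|_2\le\sqrt k$, we obtain $\mathfrak C_k\le k^{-\alpha}$.

*Known marginal.* Let the target be $f_Q$, and put $\eta=1-P(\operatorname{Row}(Q))$. If some observed label is a matrix, it equals $Q$, and we output $f_Q$.

The remaining event has probability $(1-\eta)^n$. On it, consider the matrices $Q'$ for which $f_{Q'}$ fits the sample. Choose one that maximizes $P(\operatorname{Row}(Q'))$ to within $1/n$, and output $f_{Q'}$. Since $Q$ is a candidate, the set $E=\operatorname{Row}(Q)\cap\operatorname{Row}(Q')$ satisfies $P(E^c)\le2\eta+1/n$.

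Fix $A$. If $|A\cap E|\ge2$, then (13) shows that $g_A(x,f_Q(x))$ and $g_A(x,f_{Q'}(x))$ both vanish on $E$. If $|A\cap E|\le1$, they differ at no more than one point of $E$, and that point is not in the sample. Hence
$$R(f_{Q'})\le2\eta+1/n+u,$$
where $u$ is the largest mass of an unsampled point.

For $t\ge0$,
$$\mathbb Eu\le t+\sum_{x:P(x)>t}P(x)(1-P(x))^n\le t+e^{-nt}.$$
Take $t=(\ln n)/n$ and use $2\eta(1-\eta)^n\le1/n$. The expected risk is at most $(3+\ln n)/n$. The upper bound in (9) now follows from (8), since $\lfloor n/3\rfloor\ge n/5$.

*Unknown marginal.* Put $k=n+m$ and $D=4k$. Let $Q$ be a $D\times D$ matrix with independent entries uniform on $\{1,\dots,4D\}$. Let $P$ be uniform on the points $x^s=(s,Q_{s\cdot})$, and let $z=f_Q(x)$. We may reveal the labels of all $k$ records, since this can only help the procedure.

Let $I$ be the set of sampled row indices, and put $A=\{x^s:s\notin I\}$. Then $3k\le|A|\le D$, and (13) gives $\pi g_A=0$.

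Fix $s\notin I$. Condition on the data, the procedure's randomness, and row $s$ of $Q$. This determines $\widehat K(\cdot\mid x^s)$. The entries $Q_{ts}$ with $t\notin I\cup\{s\}$ lie in no sampled row, in no sampled column, and outside row $s$. They therefore remain uniform. By a union bound, a value drawn from $\widehat K(\cdot\mid x^s)$ agrees with another point of $A$ with probability at most $D/(4D)=1/4$.

The unsampled rows carry at least $3/4$ of the mass of $P$. Averaging over $Q$ and the data gives
$$\mathbb E\,R(\widehat K)\ge\mathbb E\big[(P\otimes\widehat K)g_A\big]\ge\frac34\cdot\frac34\,(4k)^{-\alpha}\ge\frac14k^{-\alpha}.$$
This proves the lower bound in (9).

Finally, on these instances (13) shows that each $g_A$ is nonzero on at most one distinct complete record. The empirical Rademacher complexity on $\mathbf D_l$ is therefore at most $\mathbb E\max_x|S_x|/n\le n^{-1/2}$, as stated after the theorem. ∎

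### Proof of Theorem 6

Since $\mathcal Z$ is standard Borel, $\widehat K(\cdot\mid x)$ is the law of $F(x,\omega)$ for a measurable map $F$ and a uniform seed $\omega\in[0,1]$.

Fix a Borel injection of $\mathcal X$ into $\mathbb R$. The images of the $k$ observed covariates cut $\mathcal X$ into $k+1$ cells. When $P$ is atomless, the cell masses $p_0,\dots,p_k$ are distributed as uniform spacings, so
$$\mathbb E\sum_cp_c^2=\frac2{k+2}.$$
Draw one independent seed $\omega_c$ per cell, and set $\hat f(x)=F(x,\omega_c)$ on cell $c$.

Condition on the data. The law $\pi^{\hat f}$ of $(x,\hat f(x))$ is a sum of independent contributions from the cells, and its mean is $P\otimes\widehat K$. Introduce independent seeds $\omega_c'$ and points $\xi_c\sim P(\cdot\mid\text{cell }c)$, and put
$$u_c=\delta_{(\xi_c,F(\xi_c,\omega_c))}-\delta_{(\xi_c,F(\xi_c,\omega_c'))}.$$
Symmetrization followed by Jensen's inequality gives
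$$\mathbb E\|\pi^{\hat f}-P\otimes\widehat K\|\le\mathbb E\Big\|\sum_c\sigma_cp_cu_c\Big\|.$$

Fix the $u_c$. Put $r_c=\lceil k^2p_c^2\rceil$ and $r=\sum_cr_c$. Let $S_c$ be a sum of $r_c$ signs, independent across cells. Hölder's inequality and $\mathbb ES_c^4\le3r_c^2$ give
$$\mathbb E|S_c|\ge\sqrt{r_c/3}\ge kp_c/\sqrt3.$$

The function $a\mapsto\mathbb E_\sigma\|\sum_c\sigma_ca_cu_c\|$ is convex and even in each coordinate, so it is nondecreasing in each $|a_c|$. Also, $S_c$ has the law of $\sigma_c|S_c|$. Jensen's inequality therefore yields
$$\frac k{\sqrt3}\,\mathbb E_\sigma\Big\|\sum_c\sigma_cp_cu_c\Big\|\le\mathbb E\Big\|\sum_cS_cu_c\Big\|\le r\,\mathfrak C_r\le\lceil r/k\rceil\,k\,\mathfrak C_k.$$
The middle inequality applies Definition 1 to the list in which $\xi_c$ is repeated $r_c$ times. This list satisfies the constraint because points in different cells are distinct. The last inequality uses the monotonicity and subadditivity of $k\mathfrak C_k$.

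Averaging over the data gives $\mathbb Er\le k+1+2k^2/(k+2)\le3k$, and hence $\mathbb E\lceil r/k\rceil\le4$. The additional risk is at most $4\sqrt3\,\mathfrak C_k\le7\,\mathfrak C_k$. ∎
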